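# Boundary Hysteresis in Equilibrium Tracking for EM-Compressible Online Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Song showed that an online estimator inherits the batch limit law once its lag behind the empirical optimum is $o(T^{-1/2})$. At an interior parameter, one contractive correction per observation achieves this. We ask how many corrections are needed when the truth lies on the boundary, as it does when a latent covariance is rank deficient. For EM, and for a general class of **interior correctors**, no polynomial number suffices. In the latent linear Gaussian model we prove an **exact transfer criterion**: warm-started EM matches maximum likelihood if and only if all but a vanishing fraction of its steps are spent on the last $o(T)$ observations. We also find the **limit law of the tracker**, in every dimension and from every positive definite start. It solves Chernoff's complementarity problem with the Lagrange multiplier in the stationarity equation replaced by its time derivative. If the iterate is regularly discarded, any number of steps per observation that tends to infinity restores transfer, and no bounded number does.

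## 1 Introduction

When a likelihood depends on the data through a running statistic $S_t$, a natural online method is to update $S_t$ and resume the optimizer from its previous output. Li and Song (2026) analyze such methods through the decomposition
$$\vartheta_T=r(S_T)+e_T,$$
where $r(S_T)$ is the batch optimum and $e_T$ is the tracking lag. Their theory needs a smooth branch $r$ and a contractive corrector. It then gives a localized lag $O(T^{-1})$ with one correction per observation, even without a predictor (their Theorem V.3).

Their worked example is a latent covariance with distinct positive eigenvalues. If the latent dimension is chosen too large, an eigenvalue vanishes. The branch then has a kink, and EM ceases to be a contraction. One might expect more EM steps per observation to compensate. We determine how many are needed.

The difficulty is visible for $Y_t\sim\mathcal N(0,\sigma+1)$ with true value $\sigma=0$. The batch optimum is $\max(x_t,0)$, where $x_t=t^{-1}\sum_{l\le t}Y_l^2-1$, and an EM step changes $1/\sigma$ by about $\sigma-x_t$. While $x_t<0$, the precision $1/\sigma$ keeps growing long after the likelihood has stopped improving appreciably. When $x_t$ turns positive, this growth must be undone before the estimate can leave zero. Doubling the number of steps doubles both the growth and the speed of recovery, so the delay is unchanged. The effect resembles delayed loss of stability at a slowly crossed bifurcation (Berglund and Gentz, 2002), with the sample itself driving the crossings.

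**Contributions.**

1. **Obstruction to transfer.** At a boundary parameter, every interior corrector needs superpolynomial work (Theorem 1). The class includes Gaussian EM, Richardson–Lucy, factored gradient descent, and the scalar damped Newton corrector of Li and Song.
2. **Limit law.** For Gaussian EM we identify the joint limit of the tracker and the batch estimator at every rank deficiency (Theorem 2).
3. **Exact budgets.** We characterize the warm-start schedules that transfer. With restarts, the threshold drops from superpolynomial to merely diverging work per observation (Corollaries 1 and 2).
4. **A universal miss probability.** With one null direction and $t^\gamma$ steps at time $t$, the tracker misses a variance component found by maximum likelihood with a probability that depends only on $\gamma$. It is of order $\gamma^{-1/2}$ for large $\gamma$ (Corollary 3).

**Scope.** The dimension is fixed, schedules are deterministic, and limits are in distribution. No jet predictor is used, since $r$ has no derivative at the population statistic. We report no experiments.

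## 2 Setup

### 2.1 Frozen objectives with a boundary target

Let $\Theta$ be a closed convex subset of a Euclidean space $E$, with nonempty interior $\Theta^\circ$, and let $\vartheta_*\in\partial\Theta$. The observations are i.i.d., and $s(Y_1)\in\mathbb R^m$ is square integrable. Put
$$S_t=\frac1t\sum_{l\le t}s(Y_l),\qquad S_*=\mathbb E\,s(Y_1),\qquad \mathcal L_S(\vartheta)=\langle S,\psi(\vartheta)\rangle,\qquad F(\vartheta,S)=\nabla\mathcal L_S(\vartheta).$$
The argument $S$ ranges over the convex hull of the values of $s$. We abbreviate
$$\Delta=\vartheta-\vartheta_*,\qquad \xi=S-S_*,\qquad \omega=\|\Delta\|^2+\|\xi\|^2 .$$
Positive constants $c,C$ may change from line to line.

**Assumption 1 (Regular boundary point).** The map $\psi$ is $C^3$ on a neighborhood of $\vartheta_*$ in $E$. Moreover $F(\vartheta_*,S_*)=0$ and $\mathcal J:=D_\vartheta F(\vartheta_*,S_*)\succ0$, and the covariance $\mathcal V$ of $\mathcal J^{-1}F(\vartheta_*,s(Y_1))$ is nonsingular.

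### 2.2 Score and batch target

The vector $x_t:=-\mathcal J^{-1}F(\vartheta_*,S_t)$ is a mean of centered i.i.d. terms with covariance $\mathcal V$. Taylor's theorem gives
$$F(\vartheta,S_t)=\mathcal J(\Delta-x_t)+O(\omega).\tag{1}$$
Fix a closed ball $\mathcal B$ about $\vartheta_*$ on which $\mathcal L_S$ is uniformly strongly convex for $S$ near $S_*$. Let $r(S)$ minimize $\mathcal L_S$ over $\Theta\cap\mathcal B$.

Let $\mathcal K$ be the tangent cone of $\Theta$ at $\vartheta_*$, and let $\mathcal K^*=\{Q:\langle Q,Z\rangle\ge0\text{ for all }Z\in\mathcal K\}$. All projections are in the norm $\|Z\|_{\mathcal J}^2=\langle Z,\mathcal JZ\rangle$, and $\Pi$ is the projection onto $\mathcal K$. The classical boundary theorem (Chernoff, 1954; Self and Liang, 1987; Geyer, 1994) gives
$$\sqrt T\,(r(S_T)-\vartheta_*)=\Pi(\sqrt T\,x_T)+o_P(1).\tag{2}$$
The point $Z=\Pi X$ is characterized by
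$$Q=\mathcal J(Z-X),\qquad Z\in\mathcal K,\qquad Q\in\mathcal K^*,\qquad\langle Z,Q\rangle=0.\tag{3}$$

### 2.3 Algorithm

**Algorithm 1 (Warm-started tracker).** Take measurable correctors $\mathcal C_S:\Theta^\circ\to\Theta^\circ$, a start $\vartheta_0\in\Theta^\circ$, and deterministic integers $n_t\ge1$. At time $t$, update $S_t$ and apply $\mathcal C_{S_t}$ to $\vartheta_{t-1}$ a total of $n_t$ times. Call the result $\vartheta_t$.

The cumulative work is $N_t=\sum_{l\le t}n_l$. Non-integer time indices are rounded down.

**Definition 1 (Transfer).** The tracker *transfers* if $\sqrt T\,(\vartheta_T-r(S_T))\to0$ in probability.

The $L^2$ condition of Li and Song implies this one, so our negative results apply to it as well.

## 3 Method

### 3.1 Interior correctors

**Definition 2 (Interior corrector).** Write $\vartheta^+=\mathcal C_S(\vartheta)$ and $F=F(\vartheta,S)$. The corrector is *interior* if the following hold for $(\vartheta,S)$ near $(\vartheta_*,S_*)$.

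- **(a)** $\|\vartheta^+-\vartheta\|\le C\|F\|$ and $\mathcal L_S(\vartheta^+)\le\mathcal L_S(\vartheta)$.
- **(b)** There are a vector $b\in\operatorname{int}\mathcal K$ and a *depth function* $\Psi$ on $\Theta^\circ$ such that
$$-C\le\Psi(\vartheta)\le\frac C{\operatorname{dist}(\vartheta,\partial\Theta)},\qquad \Psi(\vartheta^+)\ge\Psi(\vartheta)+\langle b,F\rangle-C\omega .$$

Condition (b) says that a score pushing toward the boundary keeps increasing the depth, however close to the boundary the iterate already is.

**Proposition 1 (Examples).** Under Assumption 1, a corrector is interior if near $(\vartheta_*,S_*)$ it agrees with one of the following maps.

1. The Gaussian EM step (5) below.
2. The factored gradient step $\Sigma^+=(I-\eta F)\Sigma(I-\eta F)$ on the positive semidefinite cone, for small fixed $\eta>0$.
3. The Richardson–Lucy EM step for independent Poisson counts with mean vector $H\vartheta$, $\vartheta\in\mathbb R_+^d$. Here $H\ge0$ is injective with unit column sums, and $H\vartheta_*>0$.
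4. On $\Theta=[0,\infty)$, the Newton step in the coordinate $\log\vartheta$, with step size $\eta>0$ and fixed damping $\lambda>0$.

### 3.2 Staggered restarts

Given a budget of $\nu_t\ge2$ steps at time $t$, put
$$\bar n_t=\Big\lfloor\inf_{l\ge t}\nu_l/2\Big\rfloor,\qquad t_1=1,\qquad t_{l+1}=t_l+\big\lceil t_l/\sqrt{\bar n_{t_l}}\,\big\rceil .$$
At time $t_l$, start a new copy of Algorithm 1 from $\vartheta_0$, with $\bar n_{t_l}$ steps per observation. Report this copy during $[t_{l+1},t_{l+2})$, then discard it. At most two copies run at once. Both use the full statistic $S_t$, so no data are discarded.

## 4 Theory

**Theorem 1 (Obstruction to transfer).** Suppose Assumption 1 holds and the corrector is interior. If Algorithm 1 transfers, then
$$N_{uT}/N_T\to0\qquad\text{for every }u\in(0,1).\tag{4}$$
In particular, $N_T/T^p\to\infty$ for every $p$.

A tracker that transfers sees asymptotically the same score as the batch optimum. By (3) that score lies in $\mathcal K^*$, so to leading order the depth never decreases. The batch optimum, however, returns to the interior with positive probability. Appendix I shows that these facts are compatible only under (4).

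## 5 Latent linear Gaussian specialization

For Gaussian EM, condition (4) is also sufficient, and the failure of transfer can be described exactly. Proofs are in Appendices II–V.

### 5.1 Model and compressed statistic

We observe i.i.d. pairs $(j_t,Y_t)$. The label takes finitely many values with probabilities $\pi_j>0$, and
$$Y_t\mid j_t=j\ \sim\ \mathcal N(0,\Sigma_*+R_j),\qquad R_j\succ0\text{ known}.$$
A design $\mathcal N(0,H_j\Sigma_*H_j^\top+\widetilde R_j)$ with $H_j$ of full column rank reduces to this form, with $R_j=(H_j^\top\widetilde R_j^{-1}H_j)^{-1}$. One label gives the model of Li and Song. With several labels, the batch estimator has no closed form in general.

The statistic $S_t=(a_j,D_j)_j$ consists of the label frequencies $a_j$ and the matrices $D_j=t^{-1}\sum_{l\le t}\mathbf 1\{j_l=j\}Y_lY_l^\top$. With $K_j=\Sigma+R_j$ and the Frobenius inner product on $\mathrm{Sym}(d)$,
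$$\mathcal L_S(\Sigma)=\sum_j\big[a_j\log\det K_j+\operatorname{tr}(K_j^{-1}D_j)\big],\qquad F=\sum_jK_j^{-1}(a_jK_j-D_j)K_j^{-1}.$$
The EM step (Dempster et al., 1977; Bovy et al., 2011) is
$$\Sigma^+=\sum_j\big[a_j(\Sigma^{-1}+R_j^{-1})^{-1}+\Sigma K_j^{-1}D_jK_j^{-1}\Sigma\big]=\Sigma-\Sigma F\Sigma .\tag{5}$$

Let $\Theta$ be the positive semidefinite cone. Choose an orthonormal basis in which $\Sigma_*=\operatorname{diag}(\Lambda,0)$, with $\Lambda\succ0$ and a null block of size $k\in\{1,\dots,d\}$. In the corresponding blocks,
$$\mathcal K=\{Z:Z_{22}\succeq0\},\qquad\mathcal K^*=\{\operatorname{diag}(0,Q_{22}):Q_{22}\succeq0\}.$$
Assumption 1 holds with $\mathcal JU=\sum_j\pi_j(\Sigma_*+R_j)^{-1}U(\Sigma_*+R_j)^{-1}$ and $\mathcal V=2\mathcal J^{-1}$. Almost surely, $r(S_T)$ is the global maximum likelihood estimator for all large $T$ (Appendix II).

### 5.2 Limit law of the tracker

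A *run* is Algorithm 1 with corrector (5) and a fixed start $\Sigma_0\succ0$. Either it begins at time $1$ with a fixed schedule, or it begins at a deterministic time $t_0(T)\to\infty$ with a schedule that may depend on $T$.

Let $N$ be the number of steps taken by time $T$. Step $i\in\{0,\dots,N-1\}$ uses the statistic $S_{t(i)}$, and we set $t(N)=T$. Put
$$u_T(\tau)=t(\lfloor\tau N\rfloor)/T,\qquad\beta_T=T/N .$$

**Definition 3 (Type).** A run has *type* $(\alpha,\beta)\in[0,1]\times[0,\infty)$ if $\beta_T\to\beta$ and, for every $\tau\in(0,1]$, $u_T(\tau)\to\tau^\alpha$ and $u_T(\tau)\ge c\tau$, with $c$ independent of $T$ and $\tau$.

| Schedule | Type |
|---|---|
| $n_t=n$ | $(1,\,1/n)$ |
| $n_t\sim ct^\gamma$, $\gamma>0$ | $(1/(1+\gamma),\,0)$ |
| any fixed schedule satisfying (4) | $(0,0)$ |
| start at $T-o(T)$, with $N/T\to\infty$ | $(0,0)$ |

Let $W$ be a Brownian motion in $\mathrm{Sym}(d)$ with covariance $\mathcal V$. Define
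$$X_\tau=\tau^{-\alpha}W(\tau^\alpha),\qquad\mathcal Z_\beta(Q)=\{Z\in\mathcal K:Z_{22}Q_{22}=\beta I_k\}.$$
The limit system is
$$\dot Q_\tau=\mathcal J(Z_\tau-X_\tau),\qquad Q_0=0,\qquad Q_\tau\in\mathcal K^*,\qquad Z_\tau\in\mathcal Z_\beta(Q_\tau).\tag{6}$$
Appendix III shows that (6) has a unique absolutely continuous solution $Q$, and that $Z_\tau$ is the projection of $X_\tau$ onto $\mathcal Z_\beta(Q_\tau)$ for almost every $\tau$. We use this projection to define $Z_\tau$ at every $\tau>0$.

**Theorem 2 (Limit law).** For every run of type $(\alpha,\beta)$ and every $\Sigma_0\succ0$,
$$\sqrt T\,\big(\Sigma_T-\Sigma_*,\ r(S_T)-\Sigma_*\big)\ \Rightarrow\ (Z_1,\ \Pi X_1).$$

For $\beta=0$, system (6) is the batch problem (3) with $\dot Q$ in place of $Q$ in the first equation. The multiplier $Q$ is the rescaled precision matrix of the iterate, and it records the history of the sample. The tracker behaves like a maximum likelihood estimator that must put zero variance on the range of $Q_1$. The constant $c$ in $n_t\sim ct^\gamma$ has no effect on the limit.

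For $\beta>0$, which includes one step per observation, $(Z_1)_{22}$ is almost surely positive definite. The batch limit, in contrast, has a singular null block with positive probability.

### 5.3 Batch-to-online transfer

**Corollary 1 (Exact criterion).** Warm-started EM with a fixed schedule transfers if and only if (4) holds.

For $h\succ0$, the sample laws under $\Sigma_*$ and $\Sigma_*+h/\sqrt T$ are mutually contiguous. The same criterion therefore holds along these positive definite truths.

**Corollary 2 (Restarts).** EM with staggered restarts transfers for every budget $\nu_t\to\infty$. With a bounded number of steps per observation, EM started from $\Sigma_0$ at a deterministic time $t_0(T)$ fails to transfer, whatever the choice of $t_0(T)$.

**Corollary 3 (One null direction).** Let $k=1$ and $n_t\sim ct^\gamma$ with $\gamma>0$. Let $w$ be $W_{22}$ normalized to a standard Brownian motion, and put $G(v)=\int_0^vs^{\gamma-1}w(s)\,ds$.

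If $G(1)=\max_{[0,1]}G$, then $Z_1=X_1$. Otherwise $Z_1$ is the projection of $X_1$ onto $\{Z_{22}=0\}$. The limiting lag is therefore nonzero exactly when the batch limit has positive variance in the null direction and the tracker's limit has none. This event has probability
$$p_\gamma=\mathbb P\Big(w(1)>0,\ G(1)<\max_{[0,1]}G\Big),\qquad\frac1{2\pi\sqrt{2\gamma+2}}\le p_\gamma\le\frac1{\pi\sqrt\gamma}.$$

Majumdar et al. (2010, eq. (8)) computed that $\int_0^vw(s)\,ds$ attains its maximum over $[0,1]$ at $v=1$ with probability $1-\sqrt{3/8}$. Their value gives $p_1=\sqrt{3/8}-1/2\approx0.112$. Nothing else in this paper depends on it.

## 6 Discussion and limitations

At the boundary, the cost of transfer is determined by what the iterate remembers. With warm starts and power-law schedules, a miss probability $\varepsilon$ requires $T^{\Theta(\varepsilon^{-2})}$ steps. With restarts, $O(T\log\log T)$ steps make it vanish.

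The obstruction concerns interior correctors. Projected methods can reach the boundary and leave it in one step, and Theorem 1 does not apply to them. We do not treat data-dependent stopping rules or convergence of risks. Sufficiency of (4) and the limit law are proved for Gaussian EM only.

## Related Works

**Online EM and equilibrium tracking.** The tracking formulation and the transfer question come from Li and Song (2026). Their limit theorem and that of Cappé and Moulines (2009) concern interior parameters. We know of no earlier transfer criterion or limit law for warm-started EM at the boundary.

**Constrained stochastic approximation.** Duchi and Ruan (2021) and Davis et al. (2023) obtain efficient online estimators under constraints. Their nondegeneracy conditions single out an active manifold and lead to Gaussian limits. Here the population score vanishes, so strict complementarity fails and the active face keeps changing with the sample.

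**EM near singular points.** Dwivedi et al. (2020) quantify the slowness of EM on a fixed sample from a singular mixture. Yang et al. (2024) note that (5) preserves the range of a singular iterate. Our obstruction arises from the motion of the objective, and it persists under budgets that suffice for a cold start. Kunstner et al. (2021) identify EM with mirror descent. The use of a divergence from a fixed comparator as a potential, as in Appendix II, goes back to Csiszár and Tusnády (1984).

**Forgetting in online learning.** Multiplicative updates are known to recover slowly after a change of environment. Weight sharing and restarts are the standard remedies (Herbster and Warmuth, 1998; Hazan and Seshadhri, 2009), and we borrow the second. In our setting the environment is i.i.d., and sampling fluctuations alone cause the failure.

---

## Appendix I. Stability and the obstruction to transfer

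**Notation.** We index steps as in Section 5.2. Thus $\vartheta^{(i+1)}=\mathcal C_{S_{t(i)}}(\vartheta^{(i)})$, $\vartheta^{(N)}=\vartheta_T$, and $\omega_i=\|\Delta^{(i)}\|^2+\|\xi_{t(i)}\|^2$. The filtration of the data is $(\mathcal F_t)$. With $\zeta_t=s(Y_t)-S_*$,
$$\xi_t-\xi_{t-1}=(\zeta_t-\xi_{t-1})/t.\tag{I.1}$$

### Lemma I.1 (stability on a window)

**Claim.** Suppose Assumption 1 and Definition 2(a) hold. Let $1\le\ell_T=o(T)$, and let $i_0\le i_1\le N$ be deterministic with $t(i_0)\ge cT$. If $\min_{i_0\le i\le i_1}\omega_i=O_P(\ell_T/T)$, then $\max_{i_1\le i\le N}\omega_i=O_P(\ell_T/T)$.

**Proof.** Put
$$V(\vartheta,\xi)=\mathcal L_{S_*}(\vartheta)-\mathcal L_{S_*}(\vartheta_*)+\langle\xi,\psi(\vartheta)-\psi(\vartheta_*)\rangle+\kappa\|\xi\|^2 .$$
For large $\kappa$ we have $c\omega\le V\le C\omega$ for all $\vartheta\in\mathcal B$ and all $\xi$. By (a), there is $v_0>0$ such that a step from a point of $\mathcal B$ with $V\le v_0$ stays in $\mathcal B$ and does not increase $V$. By (I.1), on $\{\vartheta_{t-1}\in\mathcal B\}$ and for $t\ge cT$,
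$$\mathbb E[V(\vartheta_{t-1},\xi_t)\mid\mathcal F_{t-1}]\le(1+C/T)\,V(\vartheta_{t-1},\xi_{t-1})+C/T^2 .$$

Fix $M\ge1$ and let $\iota$ be the first $i\in[i_0,i_1]$ with $\omega_i\le M\ell_T/T$. Then $\sigma=t(\iota)$ is a stopping time. Set $U_\sigma=V(\vartheta^{(\iota)},\xi_\sigma)$ and $U_t=V(\vartheta_{t-1},\xi_t)$ for $t>\sigma$, and stop $U$ when it first exceeds $v_0$.

From time $\sigma$ on, $(1+C/T)^{-t}(U_t+1/T)$ is a nonnegative supermartingale. The maximal inequality gives
$$\mathbb P\Big(\iota\text{ exists},\ \max_{\sigma\le t\le T}U_t>M'\ell_T/T\Big)\le CM/M'.$$
If the maximum is at most $M'\ell_T/T$ and $T$ is large, then $U$ is never stopped, and it dominates $V$ at all later iterates. Take $M$ large, then $M'$ large. $\square$

### Proof of Theorem 1

Assume transfer, let $T\to\infty$ through real values, and fix $0<\delta<u<1$. Put $N'=N_T-N_{\delta T}$, so that $N'\ge(1-\delta)T-1$.

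**STEP 1 (all inner iterates follow the target).** Transfer, (2), and $x_t-x_{t-1}=O_P(1/t)$ give $\vartheta_{t-1}-r(S_t)=o_P(t^{-1/2})$. The score between these two points is $O_P(t^{-1/2})$, so
$$\mathcal L_{S_t}(\vartheta_{t-1})-\mathcal L_{S_t}(r(S_t))=o_P(1/t).$$
With probability tending to one, the steps at time $t$ stay in $\mathcal B$ and do not increase this gap. Strong convexity and (2) give
$$\epsilon_t:=\sqrt t\max_{i:\,t(i)=t}\|\Delta^{(i)}-\Pi x_t\|\to0\quad\text{in probability}.$$
Lemma I.1 with $i_0=i_1=N_{\delta T}$ shows that $\max T\omega_i$ and $\max\epsilon_t$ over the window $\delta T<t\le T$ are $O_P(1)$. Hence every deterministic weighted average of the $\epsilon_t$ over this window tends to zero in probability: truncate at a large constant and take expectations.

**STEP 2 (depth accumulates).** Let $g(x)=\langle b,\mathcal J(\Pi x-x)\rangle$. This function is continuous and positively homogeneous. By (3) and $b\in\operatorname{int}\mathcal K$, it is zero on $\mathcal K$ and positive elsewhere. Also $\mathcal K\ne E$, because $\vartheta_*\in\partial\Theta$. Summing Definition 2(b) over the window and using (1) and Step 1,
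$$\Psi(\vartheta_T)\ge T^{-1/2}\Big[\sum_{\delta T<t\le T}n_t\,g(\sqrt T\,x_t)-o_P(N')\Big].\tag{I.2}$$

**STEP 3 (the target returns to the interior).** Suppose $N_{uT}-N_{\delta T}\ge\varepsilon N'$ along a sequence of horizons, with $\varepsilon>0$. Given $L>0$, choose $z$ so that the closed ball of radius $L+2$ about $z$ lies in $\operatorname{int}\mathcal K$. The open sets $\sqrt T(\Theta^\circ-\vartheta_*)$ increase to $\operatorname{int}\mathcal K$, so they eventually contain this ball. Consider the event
$$\mathcal E_T=\big\{g(\sqrt T\,x_t)>1\text{ for all }\delta T<t\le uT\big\}\cap\big\{\|\sqrt T\,x_T-z\|<1\big\}.$$
By Donsker's theorem, $\sqrt T\,x_{vT}\Rightarrow W(v)/v$ on $[\delta,1]$, where $W$ is Brownian motion with covariance $\mathcal V$. The limit has full support in $C([\delta,1];E)$, so $\liminf\mathbb P(\mathcal E_T)>0$.

On $\mathcal E_T$, outside an event of vanishing probability, transfer gives $\operatorname{dist}(\vartheta_T,\partial\Theta)\ge L/\sqrt T$. Together with (I.2), this yields
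$$\tfrac12\varepsilon(1-\delta)\sqrt T\le\Psi(\vartheta_T)\le C\sqrt T/L,$$
which is false for large $L$. Hence $(N_{uT}-N_{\delta T})/(N_T-N_{\delta T})\to0$.

**STEP 4 (summation over scales).** Take $\delta=u^2$ and put $m(T)=N_T-N_{uT}$. For each $\varepsilon\in(0,1)$, Step 3 gives a $T_0$ such that $m(uT)\le\varepsilon\,m(T)$ for $T\ge T_0$. Therefore
$$N_{uT}=\sum_{l\ge1}m(u^lT)\le N_{T_0}+\frac\varepsilon{1-\varepsilon}N_T,$$
which proves (4). Iterating the eventual bound $N_{T/2}\le2^{-p-1}N_T$ gives $N_T/T^p\to\infty$. $\square$

### Proof of Proposition 1

In each case the step bound and the two-sided bound on $\Psi$ are immediate. We check descent and the depth inequality.

1. EM is a descent method. Take $\Psi=\operatorname{tr}\Sigma^{-1}$ and $b=I$, and use (II.1) below.
2. Take $\Psi=-\log\det\Sigma$ and $b=2\eta I$. The increment is $-2\log\det(I-\eta F)\ge2\eta\operatorname{tr}F$. Descent for small $\eta$ follows from $\langle F,\Sigma^+-\Sigma\rangle\le-\eta\operatorname{tr}(F\Sigma F)$ and $\|\Sigma^+-\Sigma\|^2\le C\eta^2\operatorname{tr}(F\Sigma F)$.
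3. Include a constant coordinate in $s$. The step is the EM update $\vartheta_l^+=\vartheta_l(1-F_l)$. Take $\Psi=-\sum_l\log\vartheta_l$ and $b=(1,\dots,1)$.
4. The step is $\vartheta^+=\vartheta e^{-h\vartheta F}$, where $h=\eta/(\lambda+\vartheta F+\vartheta^2\partial_\vartheta F)=\eta/\lambda+O(\omega)$. Thus $1/\vartheta^+\ge1/\vartheta+hF$, and we take $\Psi=1/\vartheta$ and $b=\eta/\lambda$. The move is a gradient step with step size $O(\vartheta^2)$, so it descends. $\square$

## Appendix II. One-step estimates for Gaussian EM

**Notation.** Let $\mathcal S$ be a compact neighborhood of $S_*$ in $\{\sum_ja_j=1\}$ on which all $a_j>0$ and $D_j\succ0$. Since $\Sigma K_j^{-1}=I-R_jK_j^{-1}$ is bounded, (5) gives $\|\Sigma^+\|\le C(1+\|S\|)$. Fix $\mathcal U=\{0\preceq\Sigma\preceq C_0I\}$ containing $\Sigma_0$, $\Sigma_*$, and every EM update made with $S\in\mathcal S$. Expansion (1) holds throughout $\mathcal U$.

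For $S\in\mathcal S$ the objective is coercive. Its global minimizers satisfy $\Sigma F\Sigma=0$, so they are EM fixed points and lie in $\mathcal U$. By uniform convergence on $\mathcal U$ and identifiability, they equal $r(S)$ for $S$ near $S_*$.

Write $P=\Sigma^{-1}$ and $\Phi(\Sigma)=\log\det\Sigma+\operatorname{tr}(P\Sigma_*)$.

### Lemma II.1 (precision update and potential)

**Claim.** For positive definite $\Sigma\in\mathcal U$ and $S\in\mathcal S$,
$$0\preceq P^+-P-F\preceq C\,F\Sigma F,\tag{II.1}$$
$$\Phi(\Sigma^+)-\Phi(\Sigma)\le-c\|\Delta\|^2+C\|\xi\|^2,\tag{II.2}$$
$$\Phi(\Sigma^+)-\Phi(\Sigma)\le-\langle F,\Delta\rangle+C\big[\mathcal L_S(\Sigma)-\mathcal L_S(\Sigma^+)\big]+C\omega^2.\tag{II.3}$$

**Proof.**

**STEP 1 (precision).** Put $A=\Sigma^{1/2}F\Sigma^{1/2}$. By (5), $I-A\succeq\sum_ja_j(I+\Sigma^{1/2}R_j^{-1}\Sigma^{1/2})^{-1}\succeq cI$. The identity $(I-A)^{-1}=I+A+A(I-A)^{-1}A$ gives
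$$P^+-P-F=F\Sigma^{1/2}(I-A)^{-1}\Sigma^{1/2}F,$$
which proves (II.1). We also have
$$\log\det\Sigma^+-\log\det\Sigma=\log\det(I-A)\le-\langle F,\Sigma\rangle.\tag{II.4}$$

**STEP 2 (global bound).** Let $\widehat K_j=D_j/a_j$ and $U_j=\widehat K_j-K_j$. Then $\Sigma^+=\sum_ja_j\Sigma_j^+$, where $\Sigma_j^+=\Sigma+\Sigma K_j^{-1}U_jK_j^{-1}\Sigma$.

Take independent centered Gaussian vectors with covariances $\Sigma$ and $R_j$. Reweight their joint law so that their sum $y$ has covariance $\widehat K_j$. The weight is proportional to $\exp(-\frac12y^\top(\widehat K_j^{-1}-K_j^{-1})y)$. The first diagonal block of the new covariance is $\Sigma_j^+$, and that of the new precision is $P+\widehat K_j^{-1}-K_j^{-1}$.

The inverse of a diagonal block is dominated by the corresponding block of the inverse. Combining this with operator convexity of inversion,
$$P^+\preceq\sum_ja_j(\Sigma_j^+)^{-1}\preceq P+\sum_ja_j(\widehat K_j^{-1}-K_j^{-1}).$$
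With (II.4), this gives $\Phi(\Sigma^+)-\Phi(\Sigma)\le\sum_ja_jh_j$, where, dropping the index,
$$h=\operatorname{tr}(\Sigma K^{-1}UK^{-1})+\operatorname{tr}\big(\Sigma_*(\widehat K^{-1}-K^{-1})\big).$$
Let $\epsilon=\widehat K-\Sigma_*-R=O(\|\xi\|)$, so that $U=\epsilon-\Delta$. Substituting $\Sigma=K-R$ and $\Sigma_*=\widehat K-R-\epsilon$ gives
$$h=-\operatorname{tr}(RK^{-1}U\widehat K^{-1}UK^{-1})+\operatorname{tr}(\epsilon\widehat K^{-1}UK^{-1})\le-c\|U\|^2+C\|\epsilon\|\,\|U\|.$$
This proves (II.2).

**STEP 3 (sharp bound).** By (II.1) and (II.4), the left side of (II.3) is at most $-\langle F,\Delta\rangle+C\operatorname{tr}(\Sigma_*F\Sigma F)$. Since $\Sigma_*\preceq C\Sigma_*^2\preceq C'(\Sigma+\Delta^2)$ and $\|F\|^2\le C\omega$, the trace is at most $C\|A\|^2+C\omega^2$.

The objective decreases by at least as much as the EM surrogate $\Sigma'\mapsto\log\det\Sigma'+\operatorname{tr}(\Sigma'^{-1}\Sigma^+)$. As $A$ is bounded,
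$$\mathcal L_S(\Sigma)-\mathcal L_S(\Sigma^+)\ge-\operatorname{tr}A-\log\det(I-A)\ge c\|A\|^2.\qquad\square$$

### Lemma II.2 (null block)

**Claim.** Let $\Phi_0=\log\det\Lambda+d-k$. For $\Sigma\succ0$,
$$\Sigma_{22}=P_{22}^{-1}+\Delta_{21}\Sigma_{11}^{-1}\Delta_{12},\qquad\langle P,\Delta\rangle\le k+C\|\Delta\|.\tag{II.5}$$
If $\|\Delta\|$ is small, then
$$0\le\Phi(\Sigma)-\Phi_0+\log\det P_{22}\le C(1+\|P\|)\|\Delta\|^2.\tag{II.6}$$

**Proof.** Block inversion gives the identity in (II.5), as well as
$$\det\Sigma=\det\Sigma_{11}/\det P_{22},\qquad P_{11}=\Sigma_{11}^{-1}+\Sigma_{11}^{-1}\Delta_{12}P_{22}\Delta_{21}\Sigma_{11}^{-1}.$$
The smooth function $\log\det\Sigma_{11}+\operatorname{tr}(\Sigma_{11}^{-1}\Lambda)$ has its minimum $\Phi_0$ at $\Sigma_{11}=\Lambda$, which gives (II.6). Finally,
$$\langle P,\Delta\rangle=d-\operatorname{tr}(P_{11}\Lambda)\le d-\operatorname{tr}(\Sigma_{11}^{-1}\Lambda)\le k+\operatorname{tr}(\Lambda^{-1}\Delta_{11}).$$
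The last step applies $1/y\ge2-y$ to the eigenvalues of $\Lambda^{-1}\Sigma_{11}$. $\square$

## Appendix III. The limit system

We use the following facts (Brezis, 1973, Theorems 3.4 and 3.6). Let $\varphi$ be proper, convex and lower semicontinuous on a Hilbert space. For integrable $f$ on a bounded interval and an initial point in $\overline{\operatorname{dom}\varphi}$, the inclusion $\dot Q+\partial\varphi(Q)\ni f$ has a unique weak solution, which is continuous. If $f\in L^2$, this solution satisfies the inclusion almost everywhere. Away from the initial time, $\dot Q$ is then square integrable, and both $Q$ and $\varphi(Q)$ are absolutely continuous.

### Proposition III.1 (well-posedness and terminal regularity)

**Claim.** Almost surely, (6) has a unique locally absolutely continuous solution $Q$ on $[0,\infty)$. The path $Z$ lies in $L^1(0,1)$ and in $L^2_{\rm loc}(0,\infty)$. For almost every $\tau$, $Z_\tau$ is the projection of $X_\tau$ onto $\mathcal Z_\beta(Q_\tau)$. If $\beta>0$, then $(Q_\tau)_{22}\succ0$ for all $\tau>0$. For $0<a<1$,
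$$\int_a^1\langle Z,\dot Q\rangle=\beta\big[\log\det(Q_1)_{22}-\log\det(Q_a)_{22}\big],\tag{III.1}$$
where the right side is read as $0$ when $\beta=0$. Moreover,
$$\lim_{a\uparrow1}\frac1{1-a}\int_a^1\|Z-X\|_{\mathcal J}^2=\|Z_1-X_1\|_{\mathcal J}^2.\tag{III.2}$$

**Proof.**

**STEP 1 (existence and uniqueness).** Let $\varphi(Q)=-\beta\log\det Q_{22}$ on $\mathcal K^*$, read as $0$ if $\beta=0$, and let $\varphi=+\infty$ elsewhere. Its Frobenius subdifferential is $-\mathcal Z_\beta(Q)$. In the norm $\|Q\|_*^2=\langle Q,\mathcal J^{-1}Q\rangle$, system (6) reads $\dot Q+\partial\varphi(Q)\ni-\mathcal JX$.

The path $X$ is continuous on $(0,\infty)$. It is integrable at $0$, because $\mathbb E\|X_\tau\|\le C\tau^{-1/2}$ for $\tau\le1$. Apply the first cited fact from time $0$ and the second from positive times. This gives existence, uniqueness, local square integrability, and finiteness of $\varphi(Q_\tau)$ for $\tau>0$.

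It remains to check integrability at $0$. Since $Z_{22}\succeq0$, integrating the trace of $Z_{22}=X_{22}+(\mathcal J^{-1}\dot Q)_{22}$ shows that $Z_{22}\in L^1(0,1)$. The map $Q\mapsto(\mathcal J^{-1}Q)_{22}$ is injective on the span of $\mathcal K^*$. Hence $\dot Q$ and $Z$ are in $L^1(0,1)$.

**STEP 2 (projection).** At a time of differentiability, $\langle Z',\dot Q_\tau\rangle$ has the same value for all $Z'\in\mathcal Z_\beta(Q_\tau)$. If $\beta>0$, the value is $\beta\frac d{d\tau}\log\det(Q_\tau)_{22}$. If $\beta=0$, it is zero, because the nonnegative function $\langle Z',Q_\cdot\rangle$ vanishes at $\tau$. This proves (III.1). It also gives $\langle Z'-Z_\tau,\mathcal J(Z_\tau-X_\tau)\rangle=0$, which is the projection property.

**STEP 3 (time one).** If $\beta>0$, then $Z$ is the projection of a continuous path onto a continuously translated affine space. It is therefore continuous, and (III.2) follows.

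If $\beta=0$, Brownian scaling and uniqueness show that $(c^{\alpha/2}X_{c\tau},\,c^{\alpha/2}Z_{c\tau},\,c^{\alpha/2-1}Q_{c\tau})_\tau$ has the same law for every $c>0$. The probability that the analogue of (III.2) holds at time $\tau$ is thus independent of $\tau$. By Lebesgue's differentiation theorem and Fubini's theorem, it equals one. $\square$

## Appendix IV. Proof of the limit law

**Notation.** For $i=\lfloor\tau N\rfloor$, put
$$Z^T_\tau=\sqrt T\,\Delta^{(i)},\quad X^T_\tau=\sqrt T\,x_{t(i)},\quad\Omega^T_\tau=T\omega_i,\quad\bar Q^T_\tau=\frac{\sqrt T}NP^{(i)},\quad q_\tau=(\bar Q^T_\tau)_{22}.$$
Let $Q^T$ interpolate $\bar Q^T$ linearly between the points $i/N$. Define $\rho^T$ by
$$\dot Q^T=\mathcal J(Z^T-X^T)+\rho^T.\tag{IV.1}$$
By (II.5), $(Z^T_\tau)_{22}\succeq\beta_Tq_\tau^{-1}$.

By the theorems of Donsker and Skorokhod, we may realize a copy of the stream for each $T$ on one space with $W$, so that the rescaled partial sums converge to $W$ uniformly in probability. The monotone functions $u_T$ converge uniformly on each $[a,1]$ with $a>0$. Hence $X^T\to X$ uniformly there. Since $\mathbb E\|X^T_\tau\|\le C\tau^{-1/2}$, also $X^T\to X$ in $L^1(0,1)$. All convergence below is in probability.

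Lemma II.1 applies from some step $i_*$ on. For a fixed schedule, $i_*$ is finite by the strong law, and the earlier steps add $O_P(1)$ to each unscaled sum below. For a run starting at $t_0(T)\to\infty$, we have $i_*=0$ with probability tending to one.

**STEP 1 (a priori bounds).** Since $t(i)\ge\max(1,cTi/N)$ and $N\ge cT$,
$$\mathbb E\sum_{i<N}\|\xi_{t(i)}\|^2\le C(N/T)\log T .$$
By (II.1), $\max_i\|P^{(i)}\|\le CN+O_P(1)$, so $\log\det\Sigma^{(i)}\ge-d\log N-O_P(1)$. Summing (II.2) gives
$$\sum_{i<N}\omega_i+\max_{i\le N}\operatorname{tr}(P^{(i)}\Sigma_*)\le C\log N+C\sum_{i<N}\|\xi_{t(i)}\|^2+O_P(1).\tag{IV.2}$$
The right side is $O_P((N/T)\log T)$. Thus
$$\int_0^1\Omega^T=O_P(\log T),\qquad\sup\|\bar Q^T_{11}\|=O_P(T^{-1/2}\log T).$$

By (1) and (II.1), $\|\rho^T\|\le CT^{-1/2}\Omega^T$ from step $i_*$ on, so $\int_0^1\|\rho^T\|\to0$. Then (IV.1) gives $\sup\|Q^T\|=O_P(\sqrt{\log T})$. Positive definiteness now forces $\sup\|\bar Q^T_{12}\|\to0$. The increments of $P^{(i)}$ are uniformly $O_P(1)$, so $\sup\|Q^T-\bar Q^T\|=O_P(T^{-1/2})$.

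**STEP 2 (convergence of the precision).** By (II.5), (6) and Step 1, uniformly in $\tau$,
$$\langle\bar Q^T,Z^T\rangle\le k\beta_T+CT^{-1/2}\|Z^T\|,\qquad\langle Q,Z\rangle=k\beta,$$
$$\langle Q,Z^T\rangle\ge\beta_T\operatorname{tr}(Q_{22}q^{-1}),\qquad\langle\bar Q^T,Z\rangle\ge\operatorname{tr}(qZ_{22})-o_P(1)\|Z\|.$$
The two trace terms sum to at least $2k\sqrt{\beta\beta_T}$. For $\beta=0$ this holds because both are nonnegative. For $\beta>0$ we have $Z_{22}=\beta Q_{22}^{-1}$, and we apply the arithmetic–geometric mean inequality to each eigenvalue of $Q_{22}q^{-1}$. Therefore
$$\langle\bar Q^T-Q,Z^T-Z\rangle\le k(\sqrt{\beta_T}-\sqrt\beta)^2+CT^{-1/2}\|Z^T\|+o_P(1)\|Z\|.$$
The right side has integral $o_P(1)$. Replacing $\bar Q^T$ by $Q^T$ changes the left side by $o_P(1)$ in $L^1$. Now
$$\tfrac12\tfrac d{d\tau}\|Q^T-Q\|_*^2=\langle Q^T-Q,Z^T-Z\rangle+\langle Q^T-Q,\,X-X^T+\mathcal J^{-1}\rho^T\rangle,$$
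and $Q^T_0\to0$. So $\varsigma=\sup\|Q^T-Q\|_*$ satisfies $\varsigma^2\le o_P(1)(1+\varsigma)$. Hence $Q^T\to Q$ uniformly on $[0,1]$.

**STEP 3 (energy inequality).** Step 1 gives $\min_{[1/16,1/8]}\Omega^T=O_P(\log T)$. By Lemma I.1, $\sup_{[1/8,1]}\Omega^T=O_P(\log T)$.

Let $f_i=\mathcal L_{S_{t(i)}}(\Sigma^{(i)})-\mathcal L_{S_{t(i)}}(\Sigma_*)$. Let $\mathsf d_i\ge0$ be the sum of the decreases of the frozen objectives over steps $i,\dots,N-1$. Telescoping gives
$$\mathsf d_i=f_i-f_N+\sum_{t=t(i)+1}^T\langle\xi_t-\xi_{t-1},\psi(\Sigma_{t-1})-\psi(\Sigma_*)\rangle.\tag{IV.3}$$
By (I.1), $\sum_{cT<t\le T}\|\xi_t-\xi_{t-1}\|=O_P(1)$. Hence $\mathsf d_{\lfloor N/8\rfloor}\to0$.

Sum (II.3) over $\lfloor aN\rfloor\le i<N$, multiply by $\beta_T$, and use (1) and (II.6). The terms $\beta_T\sum_i\omega_i^{3/2}$ and $\beta_T(1+\|P^{(i)}\|)\|\Delta^{(i)}\|^2$, and the error from rounding $aN$, are all $O_P(T^{-1/2}\log^2T)$. Uniformly in $a\in[1/8,1]$, we obtain
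$$\int_a^1\langle Z^T,\mathcal J(Z^T-X^T)\rangle\le\beta_T\big[\log\det q_1-\log\det q_a\big]+o_P(1).\tag{IV.4}$$
Since $q_1=O_P(1)$ and $q_a^{-1}\preceq(Z^T_a)_{22}/\beta_T$, the right side is at most
$$\beta_T\,O_P(1)+k\beta_T\log\frac{1+\|Z^T_a\|^2}{\beta_T}+o_P(1).\tag{IV.5}$$

**STEP 4 (removal of the logarithm).** Put $y(a)=\int_a^1(1+\|Z^T\|^2)$. By (IV.4) and (IV.5), there is $\Gamma_T=O_P(1)$ such that
$$y(a)\le\Gamma_T+C\log(-y'(a))\qquad\text{for almost every }a\in[1/8,1].$$
Equivalently, $(e^{-y/C})'\ge C^{-1}e^{-\Gamma_T/C}$. Integrating over $[1/8,1/4]$ gives $y(1/4)\le\Gamma_T+C\log(8C)$. So $\min_{[1/4,1/2]}\Omega^T=O_P(1)$, and Lemma I.1 yields
$$\sup_{[1/2,1]}\Omega^T=O_P(1).\tag{IV.6}$$

**STEP 5 (average distance).** Fix $a\in[1/2,1)$. The right side of (IV.4) is at most $\int_a^1\langle Z,\dot Q\rangle+o_P(1)$. This follows from (III.1), using Step 2 if $\beta>0$ and (IV.5)–(IV.6) if $\beta=0$.

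By (IV.1) and Step 2, the primitive of $Z^T$ converges uniformly to that of $Z$. Approximate $X$ uniformly on $[a,1]$ by step functions and use (IV.6). This gives
$$\int_a^1\langle X^T,\mathcal J(Z^T-X^T)\rangle\to\int_a^1\langle X,\dot Q\rangle .$$
Subtracting this from (IV.4),
$$\int_a^1\|Z^T-X^T\|_{\mathcal J}^2\le\int_a^1\|Z-X\|_{\mathcal J}^2+o_P(1).\tag{IV.7}$$

**STEP 6 (terminal distance).** By Taylor's theorem and (IV.6), uniformly on $[1/2,1]$,
$$2Tf_{\lfloor\tau N\rfloor}=\|Z^T_\tau-X^T_\tau\|_{\mathcal J}^2-\|X^T_\tau\|_{\mathcal J}^2+o_P(1).$$
Let $\Xi_T(a)$ be $T$ times the largest absolute value of the sum in (IV.3) over $i\ge\lfloor aN\rfloor$. Since $\mathsf d_i\ge0$,
$$Tf_N\le Tf_{\lfloor\tau N\rfloor}+\Xi_T(a)\qquad\text{for }\tau\in[a,1].\tag{IV.8}$$

On the event $\sup_{[1/2,1]}\Omega^T\le M^2$, we may insert into that sum the predictable indicators $\mathbf 1\{\|\Sigma_{t-1}-\Sigma_*\|\le M/\sqrt T\}$. Split the modified sum by (I.1). Doob's inequality bounds the expected contribution of the martingale part to $\Xi_T(a)$ by $CM\sqrt{1-u_T(a)}$. The drift part contributes at most $CM(1-u_T(a))$. Hence $\Xi_T(a)\to0$ as $T\to\infty$ and then $a\uparrow1$.

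Average (IV.8) over $\tau\in[a,1]$ and apply (IV.7). Let $T\to\infty$ and then $a\uparrow1$. By (III.2) and continuity of $X$,
$$\|Z^T_1-X_1\|_{\mathcal J}^2\le\|Z_1-X_1\|_{\mathcal J}^2+o_P(1).\tag{IV.9}$$

**STEP 7 (identification).** We have $Z^T_1\in\mathcal K$. By (II.5) and (IV.6), $(Z^T_1)_{22}=\beta_Tq_1^{-1}+o_P(1)$. Multiplying by $q_1$ and using Step 2,
$$(Z^T_1)_{22}(Q_1)_{22}=\beta I_k+o_P(1).\tag{IV.10}$$
Every subsequence has a further subsequence along which the errors in (IV.9) and (IV.10) vanish almost surely. Along it, $Z^T_1$ is bounded. Each limit point lies in the closed convex set $\mathcal Z_\beta(Q_1)$ and is no farther from $X_1$ than the projection $Z_1$, so it equals $Z_1$. Thus $Z^T_1\to Z_1$ in probability. Together with (2), this proves Theorem 2. $\square$

## Appendix V. Schedules, restarts and the miss probability

### Proof of Corollary 1

Necessity follows from Theorem 1 and Proposition 1.

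For sufficiency, assume (4). Then $u_T(\tau)\to1$ for $\tau>0$, and $T/N_T\to0$. Iterating the eventual bound $N_{v/2}\le N_v/2$ gives $N_t/t\le CN_T/T$ for all $t\le T$. At $t=t(\lfloor\tau N_T\rfloor)$ we have $N_t\ge\tau N_T$, so $u_T(\tau)\ge\tau/C$. The run therefore has type $(0,0)$.

For this type, $X_\tau=X_1$ is constant. By (3), the pair $Z_\tau=\Pi X_1$, $Q_\tau=\tau\mathcal J(\Pi X_1-X_1)$ solves (6), and $\Pi X_1\in\mathcal Z_0(Q_1)\subset\mathcal K$. The two limits in Theorem 2 coincide, which is transfer. $\square$

### Proof of Corollary 2

**STEP 1 (diverging budgets).** For $T\in[t_{l+1},t_{l+2})$, the reported copy started at $t_l=T-o(T)$ and has taken at least $t_l\sqrt{\bar n_{t_l}}$ steps. It is a run of type $(0,0)$, so it transfers.

**STEP 2 (bounded budgets).** Suppose $n_t\le n$. Almost surely, only finitely many starting times and step sequences can occur before $S_t$ enters $\mathcal S$ for good. Hence (IV.2) holds for every choice of $t_0(T)$. It gives $\sum_i\omega_i=O_P(\log T)$, and we also have $\sum_i\|x_{t(i)}\|=O_P(\sqrt T)$.

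By (1), (II.1) and $\langle P,\Delta\rangle\le d$,
$$\|P^{(i+1)}\|_*^2\le\|P^{(i)}\|_*^2+C+C\|P^{(i)}\|_*\big(\|x_{t(i)}\|+\omega_i\big)\qquad(i\ge i_*).$$
Thus $p=\max_i\|P^{(i)}\|_*$ satisfies $p^2\le O_P(T)+p\,O_P(\sqrt T)$, so $p=O_P(\sqrt T)$. The smallest eigenvalue of $\sqrt T(\Sigma_T)_{22}$ is then bounded away from zero in probability. But $(\Pi X_1)_{22}$ is singular whenever $X_1\notin\mathcal K$, which has positive probability. By (2), transfer fails. $\square$

### Proof of Corollary 3

**STEP 1 (reflection).** For $k=1$, write $q=Q_{22}$. Apply $\mathcal J^{-1}$ to (6) and take the null entry. For a constant $\kappa>0$,
$$\kappa\dot q=Z_{22}-X_{22},\qquad q\ge0,\qquad Z_{22}\ge0,\qquad qZ_{22}=0 .$$
Skorokhod's reflection lemma gives $\kappa q_1=\max_{\tau\le1}\int_0^\tau X_{22}-\int_0^1X_{22}$. After the substitution $\tau=v^{1+\gamma}$, this is a positive multiple of $\max G-G(1)$.

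If $q_1>0$, then $\mathcal Z_0(Q_1)=\{Z_{22}=0\}$. If $q_1=0$, then $\mathcal Z_0(Q_1)=\mathcal K$ and $w(1)=G'(1)\ge0$, so $Z_1=X_1$. The batch limit equals $X_1$ when $w(1)>0$, and it is the projection onto $\{Z_{22}=0\}$ otherwise. This proves the formula for $p_\gamma$.

**STEP 2 (lower bound).** We have
$$\operatorname{Cov}(w(1),G(1))=\frac1{\gamma+1},\qquad\operatorname{Var}G(1)=\frac2{(\gamma+1)(2\gamma+1)}.$$
The squared correlation is $1-1/(2\gamma+2)$. Since $G(0)=0$,
$$p_\gamma\ge\mathbb P\big(w(1)>0,\ G(1)<0\big)=\frac1{2\pi}\arcsin\frac1{\sqrt{2\gamma+2}}\ge\frac1{2\pi\sqrt{2\gamma+2}}.$$

**STEP 3 (upper bound).** By time inversion, $w(1)-w(s)/s=B(1/s-1)$ for a standard Brownian motion $B$ independent of $w(1)$. Let $B^*$ be its running maximum.

If $G(1)<G(v)$, then $w(1)$ is smaller than the $s^\gamma$-weighted average of $B(1/s-1)$ over $[v,1]$. Since $B^*(1/s-1)$ is nonincreasing in $s$, that average is at most
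$$\bar B=(\gamma+1)\int_0^1s^\gamma B^*(1/s-1)\,ds .$$
The identity $\mathbb EB^*(v)=\sqrt{2v/\pi}$ and Jensen's inequality give $\mathbb E\bar B\le\sqrt{2/(\pi\gamma)}$. By independence,
$$p_\gamma\le\mathbb P\big(0<w(1)<\bar B\big)\le\frac{\mathbb E\bar B}{\sqrt{2\pi}}\le\frac1{\pi\sqrt\gamma}.\qquad\square$$
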